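# APPROXIMATELY LOW-RANK AND PIECEWISE SMOOTH, BUT FAR FROM BOTH: ON THE COMPATIBILITY OF NUCLEAR NORM AND TOTAL VARIATION CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether an $n\times n$ matrix that is close to a nuclear norm ball and close to a total variation (TV) ball must be close to their intersection, once the radii are moderately enlarged. The answer is negative. For every $\delta\in(0,1/2)$ there is $\gamma>0$ such that, for all large $n$, some bounded nonnegative image lies in the TV ball and within relative distance $n^{-\gamma}$ of the nuclear norm ball, but at relative distance at least $1-n^{-\gamma}$ from the intersection. Here distances are relative to the error of the best constant image. The separation survives enlarging a prescribed one of the radii by $n^{1/2-\delta}$ and the other by $n^\gamma$. The exponent $1/2$ is optimal in both cases, since enlargements of orders $n^a$ and $n^{1/2-a}$ suffice for every $a\in[0,1/2]$. As an application, we give a slightly misspecified Poisson matrix completion problem in which either constraint alone yields vanishing relative error, while the two together, with the same radii, do asymptotically no better than a constant image.

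*Mathematics subject classification:* 15A83, 41A29, 46B70.

*Key words:* Low-rank approximation, Nuclear norm, Total variation, Uncertainty principle, Poisson observations.

## 1. Introduction

Low-rankness and piecewise smoothness are two standard priors for images, and they are often imposed together. The usual justification is that an image has each property approximately. A model with both constraints needs more than this, namely a single approximation that has both properties. In this paper, we study whether the first statement implies the second.

Joint models have been analyzed from several directions. For example, Shi *et al.* [14] combined the two regularizers for super-resolution. For Poisson observations, Cao and Xie [3] bounded the error of the maximum likelihood estimator over a nuclear norm ball. Qiu, Ng and Zhang [13] added a TV constraint and obtained a bound governed by the better of the two constraints. Koltchinskii and Rangel [6] derived minimax bounds for low-rank kernels with Sobolev smoothness. Oymak *et al.* [9] showed that combining norms need not reduce the order of the sample complexity, and Wang *et al.* [16] proposed a regularizer that fuses the two priors. However, these works concern the estimation of an object that has both structures. They do not ask whether two separate approximations can be merged.

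On the other hand, approximation theory has a long tradition of questions of this kind. They appear as linear regularity of convex sets [1], as Peetre's problem on intersections of interpolation spaces [10], and as the stability of near-minimizers [5]. Cohen *et al.* [4] proved that Haar thresholding is stable in the space of functions of bounded variation. This gives low-rank approximations with controlled TV, but their error is measured against the TV of the image and not against its best low-rank approximation. Temlyakov [15] showed that thresholding Fourier coefficients can lose a square-root factor in $L^1$, which suggests that the truncated singular value decomposition (SVD) can be unstable in TV. Such an example concerns one algorithm and leaves open the existence of a better one. To our knowledge, no lower bound valid for all approximations was known for these two constraints.

In this paper, we prove such a bound and find its exact exponent. If one radius and the error may grow only by factors $n^{o(1)}$, then in the worst case the other radius must grow by $n^{1/2-o(1)}$. A factor $O(\sqrt n)$ is achieved by the two projections used in the algorithm of [13]. The lower bound also holds with rank in place of the nuclear norm.

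The main tool is an uncertainty principle for the Walsh transform. Concentration of a function and its transform in $\ell_2$ on Hamming space was studied by Polyanskiy and Samorodnitsky [11]. We exhibit a function which has such concentration on both sides, but is almost orthogonal to every function obeying the two corresponding $\ell_1$ bounds. The proof applies harmonic measure to a generating function. This is a classical device, used in related ways in [2, 12], and the mechanism resembles Levinson's gap theorem [7].

The rest of the paper is arranged as follows. Section 2 collects notation and standard facts, and Section 3 formulates the problem. The lower and upper bounds are stated in Section 4. Section 5 gives an algorithm attaining the upper bound, and Section 6 treats Poisson observations. Section 7 concludes. The lower bound is proved in Appendices A and B.

## 2. Preliminaries

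We write $\|X\|$, $\|X\|_*$ and $\|X\|_F$ for the spectral, nuclear and Frobenius norms. The norms $\|X\|_1$ and $\|X\|_\infty$ are entrywise. Distances, and projections $\Pi_{\mathfrak C}$ onto closed convex sets, refer to the Frobenius norm. The all-ones matrix is $\mathbf 1$. For $X\in\mathbb R^{n\times n}$ with $n\ge2$, let $\mu(X)$ be the mean entry. Then
$$\Delta(X):=\|X-\mu(X)\mathbf 1\|_F$$
is the error of the best constant approximation.

Let $(\nabla_xX)_{ij}=X_{i+1,j}-X_{ij}$ and $(\nabla_yX)_{ij}=X_{i,j+1}-X_{ij}$, with value zero when an index exceeds $n$. The isotropic TV seminorm is $\|X\|_{\rm TV}=\sum_{i,j}\big((\nabla_xX)_{ij}^2+(\nabla_yX)_{ij}^2\big)^{1/2}$. It satisfies
$$\|X\|_{\rm TV}\le\|\nabla_xX\|_1+\|\nabla_yX\|_1\le\sqrt2\,\|X\|_{\rm TV}.\tag{2.1}$$

The projection of a matrix $M$ onto a nuclear norm ball soft-thresholds its singular values [13, Section 5]. Hence it can be written both as $MQ$ and as $PM$, with square matrices satisfying $\|P\|,\|Q\|\le1$. If $Q$ is $t\times t$ and $E$ has $t$ columns, then
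$$\|EQ\|_1\le\sqrt t\,\|E\|_1,\tag{2.2}$$
because each row $e$ satisfies $\|eQ\|_1\le\sqrt t\|e\|_2\le\sqrt t\|e\|_1$.

Next we recall the standard relation between TV and Haar coefficients (cf. [4, 8]). Let $s,L$ be positive integers with $2Ls\le n$. Let $u\in\mathbb R^{2L}$ have all entries $(2L)^{-1/2}$, and obtain $v$ from $u$ by negating the last $L$ entries. Pad $I_s\otimes u$ and $I_s\otimes v$ with zero rows to get $U,V\in\mathbb R^{n\times s}$. Both have orthonormal columns. We call $(V,U)$, $(U,V)$ and $(V,V)$ the *bands* of size $s$.

**Lemma 2.1.** *For every band $(A,B)$, every $X\in\mathbb R^{n\times n}$ and every $M\in\mathbb R^{s\times s}$,*
$$\|A^TXB\|_1\le\tfrac12\|X\|_{\rm TV},\qquad\|AMB^T\|_{\rm TV}\le8\|M\|_1.$$

*Proof.* By symmetry, assume $A=V$. The partial sums of $v$ are at most $L(2L)^{-1/2}$ in modulus, and its total sum is zero. Summation by parts bounds each entry of $V^TXB$ by half the sum of $|\nabla_xX|$ over the corresponding $2L\times2L$ block. These blocks are disjoint, which gives the first bound. The outer product $E$ of a column of $A$ and a column of $B$ has $\|\nabla_xE\|_1,\|\nabla_yE\|_1\le4$, which gives the second. $\square$

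When $n$ is a power of two, the Haar expansion is the orthogonal decomposition
$$X=\mu(X)\mathbf 1+\sum_{(A,B)}A(A^TXB)B^T,\tag{2.3}$$
where the sum runs over the bands with $s=1,2,4,\dots,n/2$ and $L=n/(2s)$.

For other $n$, we extend $X$ by reflection to the next power of two. The extension is $EXE^T$, where $E$ lists the rows in the order $1,\dots,n,n,n-1,\dots$, so that $\|E\|\le\sqrt2$. Extension multiplies the Frobenius and nuclear norms by at most $2$, and the TV by at most $4\sqrt2$. Restriction back to the leading $n\times n$ block increases none of them. In particular, (2.3), Lemma 2.1 and $\|M\|_*\le\|M\|_1$ give, for all $n\ge2$,
$$\|X\|_*\le2n\|X\|_\infty+C\|X\|_{\rm TV}\log n.\tag{2.4}$$

## 3. Compatibility of the Two Constraints

For square matrices, the feasible set of [13] is the intersection of
$$\mathfrak D_1=\{X:0\le X_{ij}\le\beta\},\qquad\mathfrak D_2=\{X:\|X\|_*\le\beta n\sqrt r\},\qquad\mathfrak D_3=\{X:\|X\|_{\rm TV}\le\tau\}.$$
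We ask for which factors $K_0,K_1,K_2\ge1$, depending only on $n$, the inequality
$$\operatorname{dist}(X,\,K_1\mathfrak D_2\cap K_2\mathfrak D_3)\le K_0\big(\operatorname{dist}(X,\mathfrak D_2)+\operatorname{dist}(X,\mathfrak D_3)\big)\tag{3.1}$$
holds for all $X\in\mathbb R^{n\times n}$ and all positive radii.

**Remark 3.1.** If the factors were bounded, or even logarithmic in $n$, then the two priors could be validated separately at little cost. Allowing $K_1,K_2>1$ also excludes trivial failures caused by nearly tangent boundaries.

**Remark 3.2.** Inequality (3.1) does not involve the box $\mathfrak D_1$. In our counterexamples, the image and its low-rank approximation both lie in the box, while the competing approximations are allowed to leave it.

## 4. Error Bounds

In this section, we state the main results. The parameter $q$ below controls the resolution of the example, and the principal case is $q=n$.

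**Theorem 4.1.** *For every $\delta\in(0,1/2)$ there are $\gamma\in(0,1/4]$ and $q_0$ with the following property. Let $\beta>0$, $r=1$ and $q_0\le q\le n$, and choose either*
$$\text{(a)}\ \ (K_1,K_2)=(q^\gamma,\,q^{1/2-\delta})\qquad\text{or}\qquad\text{(b)}\ \ (K_1,K_2)=(q^{1/2-\delta},\,q^\gamma).$$
*Then there are $n\times n$ matrices $\bar X\in\mathfrak D_1$ and $Z\in\mathfrak D_1\cap\mathfrak D_2$ such that, with $\tau=\|\bar X\|_{\rm TV}$:*

*(i) $\|\bar X-Z\|_F\le q^{-\gamma}\Delta(\bar X)$.*

*(ii) If $W\in K_2\mathfrak D_3$, and either $W\in K_1\mathfrak D_2$ or $\operatorname{rank}W\le K_1^2\operatorname{rank}Z$, then*
$$\|\bar X-W\|_F\ge(1-q^{-\gamma})\,\Delta(\bar X).$$

*(iii) $\tau\le\beta nq$ and $\Delta(\bar X)\ge\beta n/(8\sqrt q)$. In case (b), also $\operatorname{rank}Z\le q^\delta$.*

The proof is given in Appendix B. The next theorem, proved in Section 5, shows that the exponent $1/2$ cannot be increased in either case.

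**Theorem 4.2.** *For every $a\in[0,1/2]$ there is a constant $C_a$ such that (3.1) holds for all $n\ge2$ with*
$$K_0=3,\qquad K_1=C_an^a,\qquad K_2=C_an^{1/2-a}.$$
*At the endpoints one may take $(K_1,K_2)=(1,\sqrt{2n})$ and $(K_1,K_2)=(\sqrt n,1)$.*

**Corollary 4.1.** *Suppose that (3.1) holds with $K_0=n^{o(1)}$. If one of $K_1,K_2$ is $n^{o(1)}$, then the other is at least $n^{1/2-o(1)}$. This exponent is attained.*

*Proof.* Otherwise, Theorem 4.1 applies with $q=n$ and a fixed $\delta$ for infinitely many $n$. Since $\bar X\in\mathfrak D_3$, inequality (3.1) gives $1-n^{-\gamma}\le K_0n^{-\gamma}$, which fails for large $n$. Attainment follows from Theorem 4.2. $\square$

**Remark 4.1.** Take $q=n$ large. In case (a), the projection $\Pi_{\mathfrak D_2}(\bar X)$ and the SVD of $\bar X$ truncated at $\operatorname{rank}Z$ are at least as close to $\bar X$ as $Z$ is. By (ii), both have TV above $n^{1/2-\delta}\|\bar X\|_{\rm TV}$. No other method avoids this loss, even with $n^{2\gamma}$ times the rank and a relative error of $99\%$.

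**Remark 4.2.** In case (b) with $q=n$ large, the image is within relative error $n^{-\gamma}$ of a matrix of rank at most $n^\delta$. Nevertheless, every approximation with relative error at most $99\%$ and TV at most $n^\gamma\|\bar X\|_{\rm TV}$ has rank above $n^{1-2\delta}$.

## 5. Approximation Algorithm

In this section, we prove Theorem 4.2. Write $\varrho=\beta n\sqrt r$. It suffices to show that for all $X\in\mathfrak D_3$ and $Z\in\mathfrak D_2$ there is
$$W\in K_1\mathfrak D_2\cap K_2\mathfrak D_3\quad\text{with}\quad\|W-X\|_F\le2\|Z-X\|_F.\tag{5.1}$$
Indeed, applying (5.1) to the two projections of an arbitrary matrix gives (3.1) with $K_0=3$.

For $a=0$, take $W=\Pi_{\mathfrak D_2}(X)=XQ=PX$, so that $\|W-X\|_F\le\|Z-X\|_F$. We have $\nabla_xW=(\nabla_xX)Q$ and $\nabla_yW=P\nabla_yX$. Hence (2.1) and (2.2) give $\|W\|_{\rm TV}\le\sqrt{2n}\,\tau$.

For $a=1/2$, take $W=\Pi_{\mathfrak D_3}(Z)$. This projection is nonexpansive and fixes $X$ and $0$. Hence $\|W-X\|_F\le\|Z-X\|_F$ and $\|W\|_*\le\sqrt n\|W\|_F\le\sqrt n\|Z\|_F\le\sqrt n\,\varrho$.

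For $0<a<1/2$ and $n$ a power of two, we use the following procedure.

**Algorithm 5.1:** Blockwise Singular Value Thresholding in the Haar Domain.

**Input.** $X\in\mathfrak D_3$, $Z\in\mathfrak D_2$ and $a\in(0,1/2)$.

**Step 1.** For each band $(A,B)$ of size $s$ in (2.3), split the $s$ columns into $\ell\le\lceil s^{2a}\rceil$ groups of size at most $\lceil s^{1-2a}\rceil$. Write $A^TXB=[X_1,\dots,X_\ell]$ and $A^TZB=[Z_1,\dots,Z_\ell]$ accordingly.

**Step 2.** Let $W_i$ be the projection of $X_i$ onto the nuclear norm ball of radius $\|Z_i\|_*$. Set $M_{A,B}=[W_1,\dots,W_\ell]$.

**Step 3.** Return $W=\mu(Z)\mathbf 1+\sum_{(A,B)}AM_{A,B}B^T$.

Since $\|W_i-X_i\|_F\le\|Z_i-X_i\|_F$, orthogonality in (2.3) yields $\|W-X\|_F\le\|Z-X\|_F$. By (2.2) and Lemma 2.1,
$$\|M_{A,B}\|_1\le\sqrt2\,s^{1/2-a}\|A^TXB\|_1\le s^{1/2-a}\tau.$$
Moreover,
$$\|M_{A,B}\|_*\le\sum_i\|Z_i\|_*\le\sqrt\ell\,\|A^TZB\|_*\le\sqrt2\,s^a\varrho.$$
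The middle inequality is the Cauchy–Schwarz inequality for a rank-one matrix, and follows in general by summing over an SVD.

The constant term has zero TV and nuclear norm $n|\mu(Z)|\le\|Z\|\le\varrho$. Summing the geometric series over $s$ and using Lemma 2.1 again, we obtain
$$\|W\|_*\le C_an^a\varrho,\qquad\|W\|_{\rm TV}\le C_an^{1/2-a}\tau.$$
For general $n$, we apply the algorithm to the reflected extensions and restrict the output. This at most doubles the error and multiplies $C_a$ by an absolute constant. Thus (5.1) holds. $\square$

## 6. Matrix Completion with Poisson Observations

We now return to the model of [13]. Each index belongs to $\Omega$ independently with probability $m/n^2$. For $(i,j)\in\Omega$ one observes independent counts $Y_{ij}\sim\text{Poisson}(\bar X_{ij}+c)$, where $c>0$. The data-fitting term is
$$f_{\Omega,Y}(X)=\sum_{(i,j)\in\Omega}\big(X_{ij}+c-Y_{ij}\log(X_{ij}+c)\big).$$
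Let $\hat X_{\rm NNC}$, $\hat X_{\rm TVC}$ and $\hat X_{\rm LRTVC}$ be any minimizers over $\mathfrak D_1\cap\mathfrak D_2$, $\mathfrak D_1\cap\mathfrak D_3$ and $\mathfrak D_1\cap\mathfrak D_2\cap\mathfrak D_3$, respectively.

**Theorem 6.1.** *Fix $\beta,c>0$ and $\theta\in(0,1]$. There is $\gamma'>0$ such that, for all large $n$, some nonconstant $\bar X\in\mathfrak D_1$ has the following property with $r=1$ and $\tau=\|\bar X\|_{\rm TV}$. For each $m\in[n^{1+\theta},n^2]$, with probability at least $1-n^{-2}$,*
$$\max\big\{\|\hat X_{\rm NNC}-\bar X\|_F,\ \|\hat X_{\rm TVC}-\bar X\|_F\big\}\le n^{-\gamma'}\Delta(\bar X).$$
*For all data, however,*
$$\|\hat X_{\rm LRTVC}-\bar X\|_F\ge(1-n^{-\gamma'})\Delta(\bar X).$$
*The last bound persists if both radii are multiplied by $n^{\gamma'}$.*

*Proof.* Apply Theorem 4.1(a) with $\delta=1/4$ and $q=n^{\theta/8}$, and put $\gamma'=\theta\gamma/16$. Since $n^{\gamma'}=q^{\gamma/2}\le\min\{K_1,K_2\}$, the lower bound follows from (ii).

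Below, $C$ depends only on $\beta$ and $c$. We use the nuclear norm case of [13, Lemma A.1], which follows [3]. It states that for $r'\ge1$ and $m\ge n\log n$, with probability at least $1-n^{-2}$,
$$\sup\big\{|f_{\Omega,Y}(X)-\mathbb Ef_{\Omega,Y}(X)|:\ X\in\mathfrak D_1,\ \|X\|_*\le\beta n\sqrt{r'}\big\}\le C\sqrt{r'mn}\,\log n.\tag{6.1}$$
By (2.4) and (iii), we can choose $\sqrt{r'}\le Cq\log n$ so that the set in (6.1) contains both $\mathfrak D_1\cap\mathfrak D_2$ and $\mathfrak D_1\cap\mathfrak D_3$.

For $x,y\in[c,\beta+c]$, Taylor's formula places $x\log(x/y)-x+y$ between $(x-y)^2/(2(\beta+c))$ and $(x-y)^2/(2c)$. Therefore, for $X\in\mathfrak D_1$,
$$\frac{m\|X-\bar X\|_F^2}{2(\beta+c)n^2}\le\mathbb Ef_{\Omega,Y}(X)-\mathbb Ef_{\Omega,Y}(\bar X)\le\frac{m\|X-\bar X\|_F^2}{2cn^2}.$$
Compare the objective value of $\hat X_{\rm NNC}$ with that of $Z$, and the value of $\hat X_{\rm TVC}$ with that of $\bar X$. On the event (6.1), each of the two estimators satisfies
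$$\|\hat X-\bar X\|_F^2\le C\|Z-\bar X\|_F^2+Cn^2q\sqrt{n/m}\,\log^2n\le C\big(q^{-2\gamma}+q^{-2}\log^2n\big)\Delta(\bar X)^2.$$
The last step uses (i), (iii) and $\sqrt{n/m}\le q^{-4}$. For large $n$, the right side is at most $q^{-\gamma}\Delta(\bar X)^2=n^{-2\gamma'}\Delta(\bar X)^2$. $\square$

**Remark 6.1.** Theorem 6.1 does not contradict [13, Theorem 4.1], where $\bar X$ satisfies both constraints exactly. It shows that this assumption cannot be relaxed to a small relative distance from each constraint set. The failure concerns the stated range of radii, and it disappears once $r$ is so large that the nuclear norm constraint is inactive.

## 7. Concluding Remarks

We have shown that approximate low-rankness and small TV cannot in general be realized by one approximation. When one radius is essentially fixed, the worst-case price in the other is $n^{1/2+o(1)}$. The examples are specially designed textures and our $\gamma$ is very small, so we make no claim about natural images of practical size.

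We have not determined the whole trade-off between $K_1$ and $K_2$. In particular, for $K_0=3$, the least common enlargement $K_1=K_2$ lies between $n^\gamma$ and $Cn^{1/4}$ for large $n$. Finding its exponent is a natural next problem.

## Appendix A

In this appendix, we establish the uncertainty principle. Let $G=(\mathbb F_2^2)^d$ and $N=|G|=4^d$. Norms and inner products of functions on $G$ use counting measure. The Walsh transform
$$\hat h(\xi)=N^{-1/2}\sum_{x\in G}h(x)(-1)^{x\cdot\xi}$$
is orthogonal and is its own inverse.

Let $\nu(x)$ be the number of indices $i\le d$ with $x_i=0$ in $\mathbb F_2^2$. For $z\in\mathbb C$, put $e_z(x)=z^{\nu(x)}$. Transforming each coordinate separately gives
$$\hat e_z(\xi)=\Big(\frac{z+3}2\Big)^{\nu(\xi)}\Big(\frac{z-1}2\Big)^{d-\nu(\xi)}.\tag{A.1}$$
For $R>1$, define
$$\phi_R=\frac{e_R}{(R^2+3)^{d/2}},\qquad p_R=\frac{R^2}{R^2+3},\qquad\Lambda_R=\frac{(R^2+3)^{1/2}}{R^{p_R}}.$$
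Then $\|\phi_R\|_2=1$.

**Lemma A.1.** *For every $R>1$ and $\alpha>0$ there is $\kappa>0$, independent of $d$, such that every $h:G\to\mathbb R$ with*
$$\|h\|_2\le1,\qquad\|h\|_1\le e^{\kappa d}\Lambda_R^d,\qquad\|\hat h\|_1\le e^{-\alpha d}\Lambda_R^d$$
*satisfies $|\langle h,\phi_R\rangle|\le e^{-\kappa d}$.*

*Proof.* Put $\rho=\log R$ and $\psi(t)=\frac12\log(e^{2t}+3)$. Then
$$\psi'(\rho)=p_R,\qquad0\le\psi''\le\tfrac12,\qquad\log\Lambda_R=\psi(\rho)-p_R\rho.$$
Consider the polynomial
$$g(z)=\sum_xh(x)e_z(x)=\sum_\xi\hat h(\xi)\hat e_z(\xi),$$
which we may assume is nonzero. The function
$$F(w)=\frac1d\log|g(e^w)|-\log\Lambda_R-p_R\operatorname{Re}w$$
is subharmonic and is bounded above on every vertical strip. Also $F(\rho)=\frac1d\log|\langle h,\phi_R\rangle|$.

Let $0<\varepsilon\le\rho$ and $T=\rho+\varepsilon$. The three hypotheses give three bounds on the boundary of the strip $0\le\operatorname{Re}w\le T$.

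First, $|g(z)|\le(|z|^2+3)^{d/2}$ by the Cauchy–Schwarz inequality. Hence
$$F(T+iy)\le\psi(\rho+\varepsilon)-\psi(\rho)-p_R\varepsilon\le\varepsilon^2/4,\qquad y\in\mathbb R.\tag{A.2}$$
Second, $|g|\le\|h\|_1$ on the unit circle. Hence
$$F(iy)\le\kappa,\qquad y\in\mathbb R.\tag{A.3}$$
Third, since $|e^{i\pi}+3|=2$, there is $\omega=\omega(\alpha)\in(0,\pi]$ such that $|e^{iy}+3|\le2e^{\alpha/2}$ on $I=[\pi-\omega,\pi]$. We always have $|e^{iy}-1|\le2$. By (A.1), $|g(e^{iy})|\le\|\hat h\|_1e^{\alpha d/2}$ on $I$. Hence
$$F(iy)\le-\alpha/2,\qquad y\in I.\tag{A.4}$$

On the left boundary line, the harmonic measure of the strip seen from $\rho$ has density
$$\frac{\sin(\pi\rho/T)}{2T\,\big(\cosh(\pi y/T)-\cos(\pi\rho/T)\big)}.$$
We have $\rho\le T\le2\rho$ and $\sin(\pi\rho/T)=\sin(\pi\varepsilon/T)\ge2\varepsilon/T$. Thus the segment $iI$ has harmonic measure at least $b\varepsilon$, where
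$$b=\frac{\omega}{4\rho^2\big(1+\cosh(\pi^2/\rho)\big)}.$$
Bounding $F(\rho)$ by the Poisson integral of (A.2)–(A.4), we obtain
$$F(\rho)\le\frac{\varepsilon^2}4+\kappa-\frac{\alpha b\varepsilon}2.$$
The loss is quadratic in $\varepsilon$, whereas the gain is linear. Taking $\varepsilon=\min\{\rho,\alpha b\}$ and $\kappa=\alpha b\varepsilon/8$ gives $F(\rho)\le-\kappa$. $\square$

**Lemma A.2.** *For every $\delta\in(0,1/2)$ there is $\gamma_0>0$ such that, for every $d\ge1$, there are a unit vector $\phi:G\to\mathbb R$ and nonempty sets $S,S'\subseteq G$ with $|S'|\le N^\delta$ and*
$$\|\phi-\phi1_S\|_2\le N^{-\gamma_0},\qquad\|\hat\phi-\hat\phi1_{S'}\|_2\le N^{-\gamma_0}.$$
*Moreover, $|\langle h,\phi\rangle|\le N^{-\gamma_0}$ for every $h:G\to\mathbb R$ with*
$$\|h\|_2\le1,\qquad\|h\|_1\le N^{\gamma_0}|S|^{1/2},\qquad\|\hat h\|_1\le N^{1/2-\delta}|S'|^{1/2}.$$

*Proof.* By (A.1), $\hat\phi_R=\phi_{R'}$ with $R'=(R+3)/(R-1)$. As $R\downarrow1$, we have $\Lambda_R\to2$, $R'\to\infty$ and $\Lambda_{R'}\to1$. Fix $R>1$ with
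$$\Lambda_R\ge4^{1/2-\delta/4},\qquad\Lambda_{R'}\le4^{\delta/4}.$$
Let $\kappa$ be given by Lemma A.1 with $\alpha=(\delta/4)\log4$. Choose $\eta>0$ with $R^\eta\le e^{\kappa/2}$ and $(R')^\eta\le4^{\delta/4}$. Set
$$\phi=\phi_R,\quad S=\{\nu\ge(p_R-\eta)d\},\quad S'=\{\nu\ge(p_{R'}-\eta)d\},\quad\gamma_0=\frac{\min\{\eta^2,\kappa/2\}}{\log4}.$$

Under the probability measure $\phi_R^2$, the variable $\nu$ is binomial with parameters $d$ and $p_R$. Hoeffding's inequality gives $\|\phi-\phi1_S\|_2\le e^{-\eta^2d}\le N^{-\gamma_0}$. The same argument applies to $\hat\phi$ and $S'$.

On $S$ we have $\phi\ge(\Lambda_RR^\eta)^{-d}$, and the analogous bound holds for $\hat\phi$ on $S'$. Since both are unit vectors,
$$|S|^{1/2}\le e^{\kappa d/2}\Lambda_R^d,\qquad|S'|^{1/2}\le N^{\delta/2}.$$
Any $h$ as in the statement therefore satisfies
$$\|h\|_1\le e^{\kappa d}\Lambda_R^d,\qquad\|\hat h\|_1\le N^{1/2-\delta/2}\le e^{-\alpha d}\Lambda_R^d.$$
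Lemma A.1 completes the proof. $\square$

## Appendix B. Proof of Theorem 4.1

Choose $N=4^d$ with $q/8<N\le q/2$, and apply Lemma A.2 with $\delta/2$ in place of $\delta$. Put $\epsilon=N^{-\gamma_0}$ and $\gamma=\min\{\gamma_0/2,1/4\}$. For $q_0$ large enough,
$$4q^\gamma\le N^{\gamma_0},\qquad4q^{1/2-\delta}\le N^{1/2-\delta/2},\qquad5\epsilon\le q^{-\gamma}\le\tfrac12.$$
Let $(\varphi,\Sigma,\Sigma')$ be $(\hat\phi,S',S)$ in case (a) and $(\phi,S,S')$ in case (b). Write $k=|\Sigma'|$. In both cases,
$$\|\varphi-\varphi1_\Sigma\|_2\le\epsilon,\qquad\|\hat\varphi-\hat\varphi1_{\Sigma'}\|_2\le\epsilon.\tag{B.1}$$
We also have the implication
$$\|\hat h\|_1\le4K_1\sqrt k,\quad\|h\|_1\le4K_2|\Sigma|^{1/2}\quad\Longrightarrow\quad|\langle h,\varphi\rangle|\le\epsilon\max\{1,\|h\|_2\}.\tag{B.2}$$
This follows by applying Lemma A.2 to $h/\max\{1,\|h\|_2\}$ in case (b), and to its transform in case (a).

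**Step 1. An embedding into matrices.** For $h:G\to\mathbb R$, let $M_h$ be the symmetric $N\times N$ matrix with entries $N^{-1/2}h(x+y)$. The characters of $G$ are its eigenvectors, and its eigenvalues are the numbers $\hat h(\xi)$. Take $V$ from Section 2 with $s=N$ and $L=\lfloor n/(2N)\rfloor\ge n/(4N)$, and define
$$\mathcal Eh=VM_hV^T.$$
The map $\mathcal E$ is an isometry into $(\mathbb R^{n\times n},\|\cdot\|_F)$, and its adjoint satisfies $\mathcal E^*\mathbf 1=0$. The rank of $\mathcal Eh$ is $|\operatorname{supp}\hat h|$. Using Lemma 2.1 for the second relation, we have
$$\|\mathcal Eh\|_*=\|\hat h\|_1,\qquad\|\mathcal Eh\|_{\rm TV}\le8\sqrt N\|h\|_1,\qquad\|\mathcal Eh\|_\infty=\frac{\|h\|_\infty}{2L\sqrt N}\le\frac{2\sqrt N}n\|h\|_\infty.\tag{B.3}$$
Conversely, every $W\in\mathbb R^{n\times n}$ satisfies
$$\big\|\widehat{\mathcal E^*W}\big\|_1\le\|W\|_*,\qquad\|\mathcal E^*W\|_1\le\frac{\|V^TWV\|_1}{\sqrt N}\le\frac{\|W\|_{\rm TV}}{2\sqrt N}.\tag{B.4}$$
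The first bound is dual to $\|\mathcal Eh\|=\|\hat h\|_\infty$. The second follows from Lemma 2.1 and the formula $(\mathcal E^*W)(x)=N^{-1/2}\sum_y(V^TWV)_{y,x+y}$.

**Step 2. The two images.** Define $\varphi_2$ by $\hat\varphi_2=\hat\varphi1_{\Sigma'}$. Then $\|\hat\varphi_2\|_1\le\sqrt k$, and hence $\|\varphi_2\|_\infty\le\sqrt{k/N}$.

Obtain $\varphi_1$ by clipping $\varphi1_\Sigma$ to the interval $[-\sqrt{k/N},\sqrt{k/N}]$. Clipping increases neither the moduli of the values nor the distance to $\varphi_2$. By (B.1),
$$\|\varphi_1-\varphi_2\|_2\le2\epsilon,\qquad\|\varphi_1-\varphi\|_2\le3\epsilon,\qquad\|\varphi_1\|_2\le1,\qquad\|\varphi_1\|_1\le|\Sigma|^{1/2}.$$
Set
$$\lambda=\frac{\beta n}{4\sqrt k},\qquad\bar X=\frac\beta2\mathbf 1+\lambda\mathcal E\varphi_1,\qquad Z=\frac\beta2\mathbf 1+\lambda\mathcal E\varphi_2.$$
By (B.3), both matrices lie in $\mathfrak D_1$. Also $\|Z\|_*\le\beta n/2+\beta n/4$, so $Z\in\mathfrak D_2$. Furthermore,
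$$\tau\le8\lambda\sqrt{N|\Sigma|},\qquad\operatorname{rank}Z\le k+1,\qquad\frac\lambda2\le\Delta(\bar X)=\lambda\|\varphi_1\|_2\le\lambda.\tag{B.5}$$
Assertion (i) follows from $\|\bar X-Z\|_F\le2\epsilon\lambda\le4\epsilon\Delta(\bar X)$. The first two bounds in (iii) follow from (B.5), because $1\le k,|\Sigma|\le N\le q/2$. In case (b) we have $k\le N^{\delta/2}$, so $\operatorname{rank}Z\le q^\delta$ for $q_0$ large.

**Step 3. The lower bound.** Let $W$ be as in (ii). By (B.5), we may assume $\|W-\bar X\|_F\le\lambda$. Put $W_0=W-\frac\beta2\mathbf 1$ and
$$h=\lambda^{-1}\mathcal E^*W=\lambda^{-1}\mathcal E^*W_0.$$
Since $\|W\|_{\rm TV}\le K_2\tau$, relations (B.4) and (B.5) give $\|h\|_1\le4K_2|\Sigma|^{1/2}$.

If $W\in K_1\mathfrak D_2$, then $\|W\|_*\le K_1\beta n=4K_1\lambda\sqrt k$. If instead $\operatorname{rank}W\le K_1^2\operatorname{rank}Z$, then $\operatorname{rank}W_0\le3K_1^2k$ and $\|W_0\|_F\le2\lambda$, so $\|W_0\|_*\le4K_1\lambda\sqrt k$. In either case, (B.4) gives $\|\hat h\|_1\le4K_1\sqrt k$.

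Thus (B.2) applies. With $t=\|h\|_2$, it yields
$$\|h-\varphi\|_2^2\ge1+t^2-2\epsilon\max\{1,t\}\ge1-2\epsilon.$$
In particular, $\|h-\varphi\|_2\ge1-2\epsilon$. Since $\mathcal E^*$ is a contraction and $\mathcal E^*\bar X=\lambda\varphi_1$, we conclude that
$$\|W-\bar X\|_F\ge\lambda\|h-\varphi_1\|_2\ge\lambda(1-5\epsilon)\ge(1-q^{-\gamma})\Delta(\bar X).$$
This proves (ii). $\square$
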